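# Four Theorems on Invariance, Feedback, and Causality

Claude

*Autonomous unpublished manuscript*

Cartwright proved that, in a linear deterministic system without feedback, an equation that survives interventions on its right-hand-side variables one at a time is causally correct. I ask how many of the $n$ variables must be set together, in the worst case, when nonlinearity and feedback are allowed. The systems are deterministic, with a unique solution under every intervention, and the error in the equation is assumed to have a known form. For polynomial errors of degree at most $d$, the answer under smooth, nondegenerate feedback is $\min(n,d)$. Under continuous feedback whose solutions survive small disturbances, it is $\lceil n/2\rceil$ for linear errors, and in general it lies between $dn/(d+1)-d(d-1)/2$ and $\lceil dn/(d+1)\rceil$. The upper value is exact when the variables are vectors with at least $d$ components, and in that case I characterize all adequate collections of experiments. I also treat errors with interactions of bounded order, and discontinuous feedback.

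## 1. Introduction.

*1.1. The Question.* We expect a causal law to go on holding when we interfere with the causes it mentions, and we expect an accidental regularity to break down (Woodward 2003). Cartwright (2003, Theorem 1) proved that both expectations are met in linear deterministic systems without feedback. There a true equation is causally correct just in case it is invariant under interventions on its right-hand-side variables, whether these are taken singly or together.

The sufficiency of single interventions is what makes her theorem a usable test. Her proof of it depends on linearity and on the absence of loops, and she names more general systems as the next thing to study. Here I drop both restrictions and ask how large the interventions must then be.

The answer depends on the laws connecting the $n$ right-hand-side variables, and on the form of the *discrepancy* between the true law and the hypothesis. For real variables and $n\ge 2d$, the number of variables that must be set together in the worst case is as follows.

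| Laws among the variables | Linear discrepancy | Polynomial of degree $\le d$ | Sum of terms in $\le d$ variables each |
|---|---|---|---|
| No feedback | $1$ | $d$ | $d$ |
| Smooth, nondegenerate feedback | $1$ | $d$ | $2d$ |
| Continuous, robust feedback | $\lceil n/2\rceil$ | $\frac{dn}{d+1}+O(d^2)$ | $\frac{dn}{d+1}+O(d^2)$ |
| Unique solutions only | $n-1$ | $\ge n-1$ | $\ge n-1$ |

In the two middle rows the discrepancy is assumed infinitely differentiable. Cartwright's theorem is the special case of the first entry in which all the laws are linear. My main result is the third row. Once the laws may have kinks, the size of the interventions must grow in proportion to $n$, and I determine the proportion for every $d$.

The closest later work is statistical. Hyttinen, Eberhardt, and Hoyer (2012) show that single interventions identify linear models with feedback and hidden common causes, so the wholly linear case of the second row is essentially theirs. For nonlinear acyclic models, Saengkyongam and Silva (2020) obtain joint effects from single interventions, given additive Gaussian noise. Kekić, Garrido Mejia, and Schölkopf (2025) use one experiment per block when the outcome is additive over disjoint blocks of causes. Theorem 1 is a deterministic counterpart of their result that allows overlapping blocks and gives a necessary condition too. Other results recover causes in acyclic models from invariance across environments (Peters, Bühlmann, and Meinshausen 2016; Montagna and Locatello 2026), or from interventions whose size depends on the connectivity of the graph (Mazaheri, Zhang, and Uhler 2026).

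Those results concern probability distributions, and mine do not subsume them. None of them covers nonlinear feedback, and I know of no earlier determination of the thresholds for that case.

*1.2. Deterministic Systems with Feedback.* A *causal system* consists of finitely many quantities, each with a basic law that gives its value as a function of the other quantities and of background factors. I write $:=$ for a causal equation. An assignment of values to the background factors is a *situation*. I make two assumptions.

> $A_1$: *Test systems.* For any set of quantities and any values in their ranges, there is a test system in which the laws for those quantities are replaced by those values and all other laws are retained.
>
> $A_2$: *Unique solutions.* In each situation, the original system and each test system have exactly one solution.

These are the uniquely solvable models of Halpern (2000), closely related to the simple models of Bongers, Forré, Peters, and Mooij (2021). Every argument below applies one situation at a time, so I fix a situation and suppress it.

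## 2. Invariance, Interaction, and Systems without Feedback.

*2.1. The First Definitions.* Consider a hypothesis

$$H:\quad y:=f(x_1,\dots,x_n),$$

where $y$ is a real quantity distinct from the $x_i$. The system may contain other quantities, including common causes, and the $x_i$ may be effects of $y$. Write $[n]=\{1,\dots,n\}$, and let $X$ be the product of the ranges of the $x_i$.

For $S\subseteq[n]$, the hypothesis is *invariant in $S$* if it holds in every test system that sets just the variables $x_S$. The complement $A=[n]\setminus S$ is the *free set* of this experiment.

Let $g(x)$ be the result of solving the remaining laws for $y$ when all the $x_i$ are given. The hypothesis is *causally correct* if $f=g$. Without feedback, $g$ comes from the basic law for $y$ by substituting causes for effects, stopping at the $x_i$ and the background factors. It is thus a causal law in Cartwright's sense.[^1]

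[^1]: I allow a correct equation to list a variable on which it does not depend. I do not count equations obtained by substituting for some occurrences of an $x_i$ while retaining others, since these can misstate the influence of $x_i$.

The *discrepancy* is $r=g-f$. It has *pattern* $\mathcal K$, for a nonempty family $\mathcal K$ of subsets of $[n]$, if

$$r(x)=\sum_{T\in\mathcal K}r_T(x_T)$$

for some functions $r_T$. It has *interaction order at most $d$* if the sets $T$ can be taken to have at most $d$ members. Polynomials of degree at most $d$ are an example. Throughout, $d\ge1$, and "linear" allows a constant term. If $f$ and $g$ both have one of these forms, so does $r$.

A *battery* is a nonempty family of sets $S$. It is *decisive* for a class of systems and discrepancies if, within that class, invariance in all its members implies correctness. The *threshold* of the class is the least $k$ for which the battery of all sets with at most $k$ members is decisive.

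Finally, let $h_i(x)$ be the value of the $i$th variable when the other $n-1$ are set as in $x$. This *reduced law* does not depend on $x_i$. Put

$$Z_A=\{x\in X: x_i=h_i(x)\text{ for all }i\in A\}.$$

The following is a form of the composition and reversibility properties of Galles and Pearl (1998).

> *Lemma 1.* Let $A=[n]\setminus S$. The values that $x$ takes in the test systems for $S$ are exactly the points of $Z_A$. Moreover, $H$ is invariant in $S$ iff $r$ vanishes on $Z_A$.

*Proof.* A solution of a test system for $S$ remains a solution if we set further variables at the values they already have. Setting all the $x_i$ shows that $y=g(x)$. Setting all but $x_i$, for $i\in A$, shows that $x_i=h_i(x)$.

Conversely, let $x\in Z_A$, and let $q$ be the solution when all $n$ variables are set to $x$. For $i\in A$, the solution with all but the $i$th set also gives these variables the values $x$. By $A_2$ it is $q$. So $q$ obeys the basic law for each $x_i$ with $i\in A$, and hence solves a test system for $S$. Q.E.D.

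Thus $Z_A$ has exactly one point for each value of $x_S$. Invariance in $S$ implies invariance in each subset of $S$, and so implies truth in the original system.

*Correctness → Invariance*

If $r=0$, Lemma 1 gives invariance in every set. This settles one direction for all the systems considered below.

For counterexamples in the other direction, it is enough to supply functions $h_i$, each independent of $x_i$, such that every $Z_A$ has one point for each $x_S$, together with a nonzero $r$ that vanishes on the relevant $Z_A$. We then take $x_i:=h_i(x)$ and $y:=0$ as the basic laws, and $y:=-r(x)$ as the hypothesis.

*2.2. The First Theorem.* Call the system *recursive* if, in some ordering of the variables, each $h_i$ depends only on earlier ones. Every system without feedback is recursive. The experimenter need not know the ordering.

> *Theorem 1.* Let the ranges be any sets with at least two members. A battery is decisive for recursive systems and discrepancies of pattern $\mathcal K$ iff every member of $\mathcal K$ is contained in a member of the battery. Hence the threshold for interaction order at most $d$ is $\min(n,d)$. For real variables, the same is true for polynomials of degree at most $d$.

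*Invariance → Correctness*

I show that if $r\ne0$ has pattern $\mathcal K$, there is an $x$ with $r(x)\neq0$ whose set of broken laws, $\{i:x_i\ne h_i(x)\}$, lies within a member of $\mathcal K$. Lemma 1 then gives the result. The induction on $n$ is of a kind familiar from lexicographic interpolation (cf. Felszeghy, Ráth, and Rónyai 2006).

*Inductive Base.* For $n=0$, $r$ is a nonzero constant and no laws are broken.

*Inductive Argument.* Let $x_n$ come last in the ordering. If $r$ does not depend on $x_n$, apply the inductive hypothesis with pattern $\{T\setminus\{n\}:T\in\mathcal K\}$, and give $x_n$ the value its law requires.

Otherwise choose $a,b$ such that $r'=r(\cdot,a)-r(\cdot,b)$ is not identically zero. Terms without $x_n$ cancel, so $r'$ has pattern $\{T\setminus\{n\}:n\in T\in\mathcal K\}$. By induction there is an $x'$ with $r'(x')\ne0$ whose broken laws lie in some $T$ containing $n$. At one of $(x',a)$ and $(x',b)$ we have $r\ne0$, and the broken laws still lie in $T$.

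*Necessity*

Suppose that $T\in\mathcal K$ lies in no member of the battery. Take constant laws $x_i:=o_i$, and let $r=\prod_{i\in T}\varphi_i(x_i)$, where $\varphi_i$ vanishes at $o_i$ but not everywhere. Each experiment leaves a member of $T$ free, so $r$ vanishes in all of them. For real variables we may take $o_i=0$ and $\varphi_i(x_i)=x_i$, giving degree $|T|$. Q.E.D.

*2.3. Variation of Values.* Cartwright's second theorem concerns shifts in additive exogenous causes. Suppose the variables are real or vector-valued, and that we add arbitrary constants to the basic laws for $x_S$. Any solution of a shifted system solves a test system for $S$. Conversely, the solution of a test system solves a suitably shifted system.

So $H$ predicts all the resulting changes in $y$ iff $r-r(x^0)$ vanishes on $Z_A$, where $x^0$ is the undisturbed value. Every decisive battery in this paper therefore also certifies, from first differences alone, that $f$ is correct up to a term independent of $x$.

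## 3. Smooth Feedback and the Doubling of Interventions.

*3.1. The Second Definitions.* From now on each $x_i$ ranges over $\mathbb R^p$. Ordinary real variables are the case $p=1$. An intervention on a variable sets all its components, and degree is counted in all $np$ components.

Call the system *smooth* if the $h_i$ are $C^\infty$ and, for every nonempty $A$ and $x\in Z_A$, the derivative of $(x_i-h_i(x))_{i\in A}$ with respect to $x_A$ is invertible. Every linear system satisfying $A_2$ is smooth.

*3.2. The Second Theorem.*

> *Theorem 2.* For smooth systems, the threshold is $\min(n,d)$ for polynomial discrepancies of degree at most $d$. It is $\min(n,2d)$ for $C^\infty$ discrepancies of interaction order at most $d$.

The next lemma makes no assumption about the smoothness of the laws.

> *Lemma 2.* Let $r\ne0$ be $C^\infty$ and of interaction order at most $d$. There are a set $D$ of size $\ell\le d$ and a point $x\in Z_{[n]\setminus D}$ at which the Taylor polynomial of $r$ of degree $\ell$ is nonzero.

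*Proof.* Call $D$ active if differentiating $r$ once in some component of each $x_i$, $i\in D$, can give a function that is not identically zero. The empty set is active. No set with more than $d$ members is active, since the corresponding mixed differences annihilate every term $r_T$.

Take a maximal active $D$ and a corresponding nonzero derivative. By maximality this derivative depends only on $x_D$. Choose $x_D$ where it is nonzero, and take the point of $Z_{[n]\setminus D}$ with these values. Q.E.D.

*Invariance → Correctness*

Let $A=[n]\setminus D$, and suppose the Taylor polynomial of $r$ of degree $\ell$ is nonzero at a point of $Z_A$. By the inverse function theorem, $x_D$ and the quantities $z_i=x_i-h_i(x)$, $i\in A$, form smooth coordinates near that point. The order to which a function vanishes does not depend on the coordinates. So the Taylor expansion in the new coordinates contains a monomial of degree at most $\ell$.

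Let $T$ be the set of $i\in A$ for which a component of $z_i$ occurs in this monomial. Then $|T|\le\ell$. The monomial survives when we put $z_i=0$ for all $i\in A\setminus T$. Hence $r$ does not vanish identically on $Z_{A\setminus T}$, and $H$ is not invariant in $D\cup T$.

For a nonzero polynomial of degree at most $d$, take $D=\varnothing$ and $\ell=d$. For interaction order at most $d$, Lemma 2 gives $|D\cup T|\le2d$.

*Necessity*

Let $\xi_i$ be the first component of $x_i$. For polynomials, take $x_i:=0$ and $r=\xi_1\cdots\xi_{\min(n,d)}$.

For interaction order, let $m=\min(n,2d)$. Arrange the first $m$ variables in pairs, with one left over if $m$ is odd. Give each pair the laws

$$x_{2j-1}:=x_{2j},\qquad x_{2j}:=-x_{2j-1},$$

and give every unpaired variable the law $x_i:=0$. This linear system satisfies $A_2$. Let

$$r=\prod_{j\le m/2}\left(\xi_{2j-1}^2-\xi_{2j}^2\right),$$

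multiplied by $\xi_m$ if $m$ is odd. Each term of the expanded product involves $\lceil m/2\rceil\le d$ variables. Yet $r$ vanishes whenever any one of the first $m$ laws holds. Q.E.D.

## 4. Robust Feedback, Disjoint Free Sets, and Large Interventions.

*4.1. A System That Defeats Small Experiments.* Let $n\ge3$ be odd and the variables real. Take as the law for $x_i$ the equation $F_i(x)=0$, solved for $x_i$, where

$$F_i(x)=x_i-\operatorname{median}(x)+\operatorname{mean}(x).$$

To check solvability, fix $x_S$ and consider the more general equations $F_i(x)=z_i$ for $i$ in a nonempty free set $A$. They say that $x_i=z_i+c$ for $i\in A$, where

$$c-\operatorname{median}(x)+\operatorname{mean}(x)=0.$$

The median rises no faster than $c$, so the left side increases with $c$ at a rate of at least $|A|/n$. There is therefore exactly one solution, and it depends continuously on $x_S$ and $z_A$.

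Now set fewer than half the variables. The free ones all equal $c$, and since they are a majority, $c$ is the median. Hence the mean is zero. If the true law is $y:=0$, the hypothesis

$$y:=x_1+\dots+x_n$$

passes every such experiment, at every setting, although none of the $x_i$ causes $y$.

Regulation is known to mislead causal inference in other ways (Blom and Mooij 2023). I shall show that, for linear discrepancies, this example is as bad as a robust system can be.

*4.2. The Third Definitions.* Call a system *robust* if its reduced laws are continuous and its solutions survive small disturbances. Precisely: for every nonempty $A$, every $x\in Z_A$, and every closed ball $U$ of positive radius about $x_A$, there is a $\delta>0$ such that the equations

$$w_i=h_i(w,x_S)+\omega_i(w)\qquad(i\in A)\tag{1}$$

have a solution $w\in U$ whenever $\omega$ is continuous on $U$ and $|\omega|\le\delta$. This is a local version of Fort's (1950) notion of an essential fixed point.

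> *Lemma 3.* Suppose the $h_i$ are continuous, and $F:X\to X$ is a continuous map with $F_i(x)=0$ iff $x_i=h_i(x)$. Suppose that, for each nonempty $A$ and $x\in Z_A$, the map $w\mapsto F_A(w,x_S)$ takes a neighborhood of $x_A$ homeomorphically onto a neighborhood of $0$. Then the system is robust.

*Proof.* Let $G$ be the local inverse, and choose a closed ball $B$ about $0$ with $G(B)\subseteq U$. Since $h_i$ ignores its own variable, the $i$th equation of (1) says that $F_i$ vanishes at the point obtained from $(w,x_S)$ by subtracting $\omega_i(w)$ from $w_i$. Let $\tilde\omega_i(w)$ be $F_i(w,x_S)$ minus the value of $F_i$ at that point. Then (1) reads $F_A(w,x_S)=\tilde\omega(w)$.

For small $\delta$, uniform continuity gives $\tilde\omega(U)\subseteq B$. By Brouwer's theorem, the continuous map $\tilde\omega\circ G$ of $B$ into itself has a fixed point $z$. Then $w=G(z)$ solves (1). Q.E.D.

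So smooth systems are robust, and so is the system of Section 4.1.

*4.3. The Third Theorems.* Put $s=\lfloor(d-1)/p\rfloor$. Thus $s=0$ when $p\ge d$, and in particular whenever $d=1$. A list of free sets may contain repetitions.

> *Theorem 3a.* Consider robust systems and polynomial discrepancies of degree at most $d$.
>
> (i) A battery that has pairwise disjoint free sets $A_0,\dots,A_d$ is decisive.
>
> (ii) A decisive battery has free sets $A_0,\dots,A_d$ with $|A_i\cap A_j|\le s$ for all $i\ne j$.
>
> Hence the condition in (i) is necessary and sufficient when $p\ge d$. For linear discrepancies, a battery is decisive iff it has members $S,S'$ with $S\cup S'=[n]$.

> *Theorem 3b.* For robust systems and polynomial discrepancies of degree at most $d$, the threshold $k$ satisfies
> $$\frac{dn}{d+1}-\frac{ds}{2}\ \le\ k\ \le\ \left\lceil\frac{dn}{d+1}\right\rceil .$$
> It equals the upper bound when $p\ge d$. For $C^\infty$ discrepancies of interaction order at most $d$, the same lower bound holds, and the threshold is at most $\lceil d(n+1)/(d+1)\rceil$.

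*Invariance → Correctness*

The idea is that experiments with disjoint free sets can be made to give equally spaced outcomes along a line, in any direction we choose.

> *Lemma 4.* Let the system be robust, $r$ be $C^\infty$, and $x\in Z_A$. If $A_0,\dots,A_\ell$ are pairwise disjoint subsets of $A$ and $r$ vanishes on each $Z_{A_j}$, then the Taylor polynomial of $r$ of degree $\ell$ at $x$ is zero.

*Proof.* If some $A_j$ is empty then $r=0$, so assume none is. For $i\in A_j$ put $j(i)=j$, and for the other $i\in A$ put $j(i)=0$. Fix $v\in X$. For $\lambda>0$, consider the disturbance

$$\omega_i(w)=h_i\big((w,x_S)+j(i)\lambda v\big)-h_i(w,x_S)-j(i)\lambda v_i .$$

It tends to zero uniformly on each ball as $\lambda\to0$. Robustness therefore gives positive $\lambda_\nu\to0$ and points $x^\nu=(w^\nu,x_S)\to x$ that solve (1). For this disturbance, (1) implies

$$x^\nu+j\lambda_\nu v\in Z_{A_j}\qquad(j=0,\dots,\ell).$$

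So $\theta\mapsto r(x^\nu+\theta v)$ has $\ell+1$ distinct zeros in $[0,\ell\lambda_\nu]$. By Rolle's theorem, each of its derivatives of order $0,\dots,\ell$ has a zero there. Letting $\nu\to\infty$, we find that the derivatives of $\theta\mapsto r(x+\theta v)$ of these orders vanish at $0$. Since $v$ was arbitrary, the Taylor polynomial is zero. Q.E.D.

Part (i) of Theorem 3a follows by taking $A=[n]$ and $\ell=d$, since a polynomial of degree at most $d$ equals its Taylor polynomial of degree $d$.

*Necessity*

Suppose the battery has no list of free sets of the kind in (ii). Let

$$K=\{z\in X:z_A=0\text{ for some free set }A\text{ of the battery}\}.$$

These would be the possible outcomes if every law were $z_i:=0$. I shall deform $X$ so that $K$ lands in a union of $d$ hyperplanes, while preserving unique and robust solutions under all interventions.

Our supposition implies $n>s$, since otherwise any list would satisfy (ii). Hence $np\ge(s+1)p\ge d$. Define the $d$-dimensional subspace

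$$E=\{(P(1),\dots,P(np)):P\text{ a real polynomial of degree}<d\}\subseteq X.$$

Choose an orthonormal basis $e_1,\dots,e_d$ of $E$. Write $t_j(v)=\langle v,e_j\rangle$ and $t=(t_1,\dots,t_d)$, and let $b$ be the orthogonal projection onto $E^\perp$.

A nonzero vector of $E$ has at most $d-1$ zero entries. So the unit vectors $v\in X$ with $v_i=0$ for more than $s$ indices $i\in[n]$ form a compact set disjoint from $E$. On this set $|b|$ is bounded away from zero. Hence there is an $\eta>0$ such that

$$v\ne0\ \text{ and }\ |b(v)|\le\eta|t(v)|\quad\Longrightarrow\quad v_i=0\text{ for at most }s\text{ indices }i.\tag{2}$$

Put

$$\varepsilon=\frac1{2\sqrt d},\qquad C_0=0,\qquad C_{m+1}=\Big(1+\frac1\varepsilon\Big)C_m+1,\qquad L=\frac{C_d}{\eta},$$

and define the norm $\|v\|=\varepsilon|t(v)|+L|b(v)|$.

> *Lemma 5.* $K$ is the union of sets $K_1,\dots,K_d$ such that $|t_j(z-z')|\le\|z-z'\|$ for all $z,z'\in K_j$.

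The proof removes minimal elements in stages, as in Mirsky (1971), but changes the ordering at each stage. Alberti, Csörnyei, and Preiss (2005) use orderings by cones in a related way to cover plane sets by Lipschitz graphs.

*Proof.* Write $z\succ_jz'$ if $t_j(z-z')>\|z-z'\|$. Starting from $R_0=K$, define

$$R_j=\{z\in R_{j-1}:z\succ_jz'\text{ for some }z'\in R_{j-1}\},\qquad K_j=R_{j-1}\setminus R_j .$$

No two points of $K_j$ are related by $\succ_j$, so $K_j$ has the stated property. It remains to show that $R_d$ is empty.

Suppose it is not. I claim that for each $m=0,\dots,d$ there is a set $Q_m\subseteq R_{d-m}$ of $m+1$ points whose pairwise differences $v$ satisfy

$$|b(v)|\le\frac{C_m}{L}|t(v)|.\tag{3}$$

*Inductive Base.* Let $Q_0$ consist of any one point of $R_d$.

*Inductive Argument.* Given $Q_m$ with $m<d$, put $j=d-m$. Choose $z\in Q_m$ with $t_j(z)$ least. Since $z\in R_j$, there is a $z'\in R_{j-1}$ with $z\succ_jz'$. Take any $a\in Q_m$, and put $\tau=|t(a-z')|$. By the choice of $z$,

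$$\tau\ge t_j(a-z')\ge t_j(z-z')>\varepsilon|t(z-z')|+L|b(z-z')|.$$

So $\tau>0$, and $z'\neq a$. The same inequality gives

$$|t(a-z)|\le\tau+|t(z-z')|\le\Big(1+\frac1\varepsilon\Big)\tau,\qquad |b(z-z')|\le\frac\tau L .$$

Applying (3) to $a-z$, we obtain

$$|b(a-z')|\le\frac{C_m}{L}\Big(1+\frac1\varepsilon\Big)\tau+\frac\tau L=\frac{C_{m+1}}L\,\tau .$$

Since $C_{m+1}\ge C_m$, the set $Q_{m+1}=Q_m\cup\{z'\}$ is as required.

Now list $Q_d$ as $z^0,\dots,z^d$. Each $z^j$ lies in $K$, and so vanishes on a free set $A_j$ of the battery. For $i\ne j$, the nonzero vector $z^i-z^j$ vanishes on $A_i\cap A_j$. By (2) and (3), $|A_i\cap A_j|\le s$. We supposed that there is no such list. Q.E.D.

*The Deformation.* Using McShane's (1934) extension formula, define

$$\gamma_j(z)=\inf_{a\in K_j}\big(t_j(a)+\|z-a\|\big),$$

with $\gamma_j=0$ if $K_j$ is empty. By Lemma 5 and the triangle inequality, $\gamma_j$ is finite, equals $t_j$ on $K_j$, and satisfies $|\gamma_j(z)-\gamma_j(z')|\le\|z-z'\|$. Put $\kappa=1/(2dL^2)$ and

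$$\Phi(z)=b(z)+\kappa\sum_{j=1}^d\big(t_j(z)-\gamma_j(z)\big)e_j .$$

Then $t_j(\Phi(z))=0$ for $z\in K_j$. So the nonzero polynomial

$$r(x)=t_1(x)\cdots t_d(x),$$

which has degree $d$, vanishes on $\Phi(K)$.

A map $\Psi$ is *strongly monotone* if, for some $\mu>0$, we have $\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge\mu|z-z'|^2$ for all $z,z'$. Our map $\Phi$ is Lipschitz, and it is also strongly monotone. For if $\beta=|b(z-z')|$ and $\tau=|t(z-z')|$, then

$$\begin{aligned}
\langle\Phi(z)-\Phi(z'),z-z'\rangle
&\ge\beta^2+\kappa\tau^2-\kappa\sqrt d\,\tau(\varepsilon\tau+L\beta)\\
&=\beta^2+\tfrac12\kappa\tau^2-\kappa\sqrt d\,L\tau\beta\\
&\ge\tfrac12\beta^2+\tfrac14\kappa\tau^2 .
\end{aligned}$$

The last step uses $\sqrt d\,L\tau\beta\le\tau^2/4+dL^2\beta^2$.

*The System.* I use a standard fact (Zarantonello 1960): a Lipschitz, strongly monotone map $\Psi$ of a Euclidean space into itself is a bijection, and its inverse is Lipschitz and strongly monotone.[^2]

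[^2]: If $M$ is a Lipschitz constant, then $z\mapsto z-(\mu/M^2)(\Psi(z)-x)$ is a contraction, so $\Psi(z)=x$ has exactly one solution. The inverse has Lipschitz constant $1/\mu$ and monotonicity constant $\mu/M^2$.

Let $F=\Phi^{-1}$, with Lipschitz constant $M$ and monotonicity constant $\mu$. For each nonempty $A$ and each $x_S$, the map $w\mapsto F_A(w,x_S)$ inherits these constants. It is therefore a homeomorphism of $(\mathbb R^p)^A$ onto itself, and has exactly one zero.

Define $h_i(x)$ to be this zero for $A=\{i\}$. Comparing the zeros for two settings gives $|h_i(x)-h_i(x')|\le(M/\mu)|x-x'|$, so $h_i$ is continuous. Also $Z_A=\{x:F_A(x)=0\}$. Hence these laws satisfy $A_2$, and by Lemma 3 they are robust.

Finally, let $A$ be a free set of the battery and $x\in Z_A$. Then $F(x)\in K$, so $x\in\Phi(K)$ and $r(x)=0$. The battery is not decisive. This proves (ii) and completes Theorem 3a. Q.E.D.

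The system just constructed is also dynamically stable. If the free variables adjust by $\dot w=-F_A(w,x_S)$, strong monotonicity makes their distance from the solution decay exponentially, from any starting point and under any intervention.

*Proof of Theorem 3b.* There are $d+1$ pairwise disjoint subsets of $[n]$ of size $\lfloor n/(d+1)\rfloor$. Their complements have size $\lceil dn/(d+1)\rceil$, so (i) gives the upper bound for polynomials.

If the sets of size at most $k$ form a decisive battery, (ii) gives $d+1$ sets of size at least $n-k$ that overlap pairwise in at most $s$ members. Counting their union,

$$n\ge(d+1)(n-k)-\binom{d+1}{2}s.$$

This is the lower bound. It carries over to interaction order at most $d$, since that class contains the polynomials.

For the last upper bound, put $k=\lceil d(n+1)/(d+1)\rceil$. We may assume $k<n$. Then $(d+1)(n-k)\le n-d$. Suppose $H$ is invariant in all sets of size $k$, but $r\ne0$. Take $D$, $\ell$, and $x$ from Lemma 2. The complement of $D$ contains $\ell+1$ disjoint sets $A_j$ of size $n-k$, and $r$ vanishes on each $Z_{A_j}$. By Lemma 4 the Taylor polynomial of degree $\ell$ at $x$ is zero, contrary to Lemma 2. Q.E.D.

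## 5. Feedback without Continuity.

Unique solutions alone are not enough for Theorem 3a. Without any further assumption, we may have to set all but one of the variables.

> *Theorem 4.* For $n\ge2$ real variables, linear discrepancies, and systems subject only to $A_1$ and $A_2$, the threshold is $n-1$.

*Invariance → Correctness*

Suppose $r$ is linear and vanishes on every $Z_{\{i\}}$. If $r$ does not depend on some $x_i$, then $r=0$, since the other variables take all values on $Z_{\{i\}}$. Otherwise each line parallel to the $i$th axis meets both $Z_{\{i\}}$ and the hyperplane $r=0$ exactly once. So every $Z_{\{i\}}$ equals that hyperplane. Then so does $Z_{[n]}$, which contradicts $A_2$.

*Necessity*

The construction uses the axiom of choice. For nonempty $A$, call a set obtained by fixing the coordinates outside $A$ an *$A$-flat*. Well-order all the flats so that each has fewer than continuum many predecessors. Go through them in order, marking points and labeling them with subsets of $[n]$.

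On reaching an $A$-flat, do nothing if it already has a marked point whose label contains $A$. Otherwise mark one of its points with label $A$, subject to two conditions:

(a) For each $i\in A$, its $i$th coordinate differs from that of every earlier marked point.

(b) If $|A|\ge2$, its coordinates sum to zero.

Such a point exists. The flat contains a line along which every coordinate in $A$ varies and (b) holds, and each earlier point excludes at most $n$ points of that line.

Every $A$-flat now has a marked point whose label contains $A$. Suppose it has two, and let $B\supseteq A$ be the label of the later one. The points agree outside $A$ and, by (a), differ throughout $B$. So $B=A$, and the later point was marked when this very flat was reached. But the earlier point was already there, so nothing was marked at that stage. The point is therefore unique.

Let $h_i(x)$ be the $i$th coordinate of the marked point whose label contains $i$ in the $\{i\}$-flat through $x$. By (a), no point is marked twice. So, for nonempty $A$, the set $Z_A$ consists exactly of the marked points whose labels contain $A$, and $A_2$ holds. By (b), $r=x_1+\dots+x_n$ vanishes on $Z_A$ whenever $|A|\ge2$. No intervention on at most $n-2$ variables exposes it. Q.E.D.

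## 6. Final Remark.

Cartwright's test of a linear equation by single interventions survives arbitrary recursive laws among the variables, and it survives smooth, nondegenerate feedback, so long as the true law for the effect is linear. It fails for robust feedback. There we need two experiments that between them set every variable, and no collection of smaller experiments can take their place.

Two gaps remain in Theorem 3b. When $p<d$, I have determined the polynomial threshold only to within $ds/2$, an amount independent of $n$. The bounds for interaction order may be wider by one more.

The lower bounds also concern the worst case in a given situation. They do not say that deceptive systems are common, and varying the background factors may expose an error that a battery misses. They show that anyone who infers correctness from small interventions in a system with feedback needs some premise beyond the uniqueness, continuity, and stability of its equilibria.
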